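# Policy Iteration Can Be Arbitrarily Slower than Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration and value iteration, started from the same admissible policy, are compared through the closed-loop cost of the controllers they generate. The known ordering of their value functions is shown to reverse for the controllers, by an arbitrarily large factor. For a linear system with a quadratic cost, one convex soft constraint, and the LQR feedback as the initial policy, the convergence rate of policy iteration can be arbitrarily close to one while that of the value iteration controllers is arbitrarily close to zero. The cause is a discontinuity which policy iteration creates and then reproduces at every iteration. Upper and lower bounds are also established for every look-ahead depth.

## I. Introduction

Policy iteration (PI) is usually regarded as the faster, and costlier, alternative to value iteration (VI). For undiscounted deterministic problems, Heydari [1, Theorem 4] proved that the PI iterates $V^i$ never exceed the VI iterates $W^i$ when both start from one admissible policy. The discounted counterpart is [2, Theorem 6.4.6]. However, $V^i$ is the actual cost of a controller, whereas $W^i$ is only an upper estimate of one. This study asks which scheme produces the better *controllers*.

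The available theory favors PI. It is a form of Newton's method [3], [4], and it converges quadratically for linear quadratic problems with linear policies [5]. For nonlinear systems, Granzotto et al. [6] bound its error by the initial error transported along an optimal trajectory. They also show, with a nonconvex example, that a PI iterate can be discontinuous. With discount $\gamma$, an $n$-step look-ahead gives the contraction factor $\gamma^n$ [7]. The exponential lower bounds of [8], [9] concern finite problems of growing size, not the rate on one convex problem. As for VI, its policies can converge faster than its values [10], and a similar effect is known in receding horizon control with smooth terminal costs [11]. None of these works gives a convex problem on which the VI controllers have a better rate than PI.

Such problems are given here, and the ratio of the iteration counts is shown to be unbounded (Theorem 2). The reversal persists when the cost is averaged over initial states, and it also occurs for a controllable scalar regulator (Theorem 3). The same analysis quantifies the benefit of multi-step look-ahead anticipated in [1]. The upper bounds use the familiar exponential decay of sensitivity in optimal control [11], [12], in a form that requires no regularity of the terminal cost. The lower bounds are the main contribution.

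## II. Problem Formulation

Consider the system $x_{k+1}=f(x_k,u_k)$ with cost $\sum_{k\ge0}U(x_k,u_k)$, where $U\ge0$. The cost of a policy $h$ is denoted by $V_h$, and the optimal cost by $V^*$. Following [1], $h$ is *admissible* if it steers every state to the origin and $V_h$ is bounded by a continuous function vanishing there. The Euclidean norm is $|\cdot|$, and $t_+=\max(t,0)$. All iterations are carried out on the whole state space, and errors are measured on the closed unit ball $\Omega$.

**Definition 1.** The *error* of a policy is $\mathcal E(h)=\sup_\Omega(V_h-V^*)$. The *upper* and *lower rates* of a sequence of policies $h^i$ are the limit superior and limit inferior of $\mathcal E(h^i)^{1/i}$.

Sections III to V use the following structure.

**Assumption 1.** The state is $x=(s,c)\in\mathbb R^m\times\mathbb R^l$, the control is $u\in\mathbb R^m$, an admissible policy exists, and
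$$f(x,u)=(As+u,\ \psi(c)),\qquad U(x,u)=q(s,c)+|u|^2 .$$
Here $q\ge0$ is convex in $s$, and the spectral norm of $A$ is at most $\alpha\le1$.

Thus $s$ is the plant state, and $c$ generates an exogenous signal through an arbitrary map $\psi$. By convexity of the problem, $V^*$ is finite and convex in $s$. The *excess* of a control,
$$D(x,u)=U(x,u)+V^*(f(x,u))-V^*(x),$$
is therefore $|u|^2$ plus a convex function of $u$. By the Bellman equation its minimum is zero, and it is attained at a unique point $h^*(x)$. Strong convexity and telescoping give
$$D(x,u)\ge|u-h^*(x)|^2,\qquad V_h(x_0)-V^*(x_0)\le\sum_{k\ge0}D(x_k,h(x_k)),\tag{1}$$
where the sum follows the trajectory of $h$. The trajectory of $h^*$ from $x$ is denoted by $x_k^*$.

## III. The Iterative Schemes

Let $TV(x)=\inf_u\{U(x,u)+V(f(x,u))\}$. Both schemes start from $V^0=V_{h^0}$, with $h^0$ admissible. VI generates $W^i=T^iV^0$ and the controllers
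$$g^i(x)\in\arg\min_u\{U(x,u)+W^i(f(x,u))\}.$$
Multi-step look-ahead PI (MLPI) of depth $n\ge1$ minimizes
$$\sum_{k=0}^{n-1}U(x_k,u_k)+V^i(x_n)=V^*(x_0)+\sum_{k=0}^{n-1}D(x_k,u_k)+(V^i-V^*)(x_n)\tag{2}$$
over $u_0,\dots,u_{n-1}$. It then sets $h^{i+1}(x_0)=u_0$ and $V^{i+1}=V_{h^{i+1}}$. Ordinary PI is the case $n=1$. In [1] the look-ahead is written over feedback laws; the usual form over control sequences [4], [7] is adopted here.

A *run* is an infinite sequence $(h^i)$ generated in this way, with all minima attained and with ties broken in any manner. The first lemma is known; see [1] and [6, Theorem 2] for $n=1$.

**Lemma 1.** *Every run satisfies $0\le(V^i-V^*)(x)\le(W^{ni}-V^*)(x)\le(V^0-V^*)(x^*_{ni})$.*

*Proof.* Since $TV^i\le V^i$, one has $T^nV^i\le T^{n-1}V^i$. The first control $u$ of any minimizer of (2) at $x$ hence satisfies
$$U(x,u)+T^nV^i(f(x,u))\le T^nV^i(x).\tag{3}$$
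Summing along the trajectory gives $V^{i+1}\le T^nV^i$, so $V^i\le W^{ni}$. The last inequality follows by applying $h^*$ for $ni$ steps. ∎

PI may break down because a minimum is not attained [6]. The tie-breaking idea of [6] prevents this here.

**Lemma 2.** *If $V^0$ is lower semicontinuous in $s$, then the $g^i$ exist, and a run exists for every $n$.*

*Proof.* Let $V\ge0$ be finite and lower semicontinuous in $s$. The minimum in $TV$ is attained by coercivity. Moreover, $TV$ is continuous in $s$, since $TV-q-|As|^2$ is finite and concave in $s$. This proves the claim for VI.

Suppose that $V^i$ is lower semicontinuous in $s$. The set of first controls of minimizers of (2) is
$$G(x)=\{u:\ U(x,u)+T^{n-1}V^i(f(x,u))\le T^nV^i(x)\}.$$
It is nonempty and has a closed graph in $(s,u)$ for each $c$. Let $\hat V(x)$ be the infimum of the cost over trajectories from $x$ with $u_k\in G(x_k)$ for all $k$. It is finite by (3).

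A bound on the cost bounds every $u_k$. A diagonal subsequence argument and Fatou's lemma therefore show that the infimum is attained and that $\hat V$ is lower semicontinuous in $s$. Let $h^{i+1}(x)$ be the first control of a minimizing trajectory. Then $\hat V(x)=U(x,h^{i+1}(x))+\hat V(f(x,h^{i+1}(x)))$, so $V^{i+1}\le\hat V$. The reverse inequality holds by definition, and the induction continues. ∎

## IV. Convergence Analysis of the Controllers

**Lemma 3.** *Along a minimizer of (2), the excesses $D_k=D(x_k,u_k)$ satisfy $D_{k-1}\le\alpha^2D_k$ for $1\le k<n$. Consequently,*
$$D_0\le\alpha^{2n-2}(V^i-V^*)(x_n^*).\tag{4}$$

*Proof.* Vary $y=s_k$ while keeping all other states fixed. Only $D_{k-1}=F(y)$ and $D_k=H(y)$ change. The function $F(y)-|y|^2$ is convex, and $F$ vanishes at some point $y^*$. Also,
$$H(y)=|s_{k+1}-Ay|^2+V^*(x_{k+1})-\Phi(Ay),\qquad \Phi(t)=\min_z\{|z-t|^2+V^*(z,c_{k+1})\}.$$
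By Moreau's theorem [13], the minimizer $z(t)$ is nonexpansive in $t$, and $\Phi$ is differentiable with gradient $2(t-z(t))$. Hence $\nabla H(s_k)=-2A^{\mathsf T}(u_k-h^*(x_k))$, whose norm is at most $2\alpha\sqrt{D_k}$ by (1).

Since $s_k$ minimizes $F+H$, the vector $-\nabla H(s_k)$ is a subgradient of $F$ at $s_k$. Therefore
$$0=F(y^*)\ge D_{k-1}-2\alpha\sqrt{D_k}\,|y^*-s_k|+|y^*-s_k|^2\ge D_{k-1}-\alpha^2D_k .$$
Finally, comparison with the optimal trajectory in (2) gives $D_{n-1}\le(V^i-V^*)(x_n^*)$. ∎

The lemma says that errors in the terminal cost mainly corrupt the last controls of the plan. These are discarded, unless $n=1$.

**Theorem 1.** *Suppose that $\|f(x,h^*(x))\|\le\sigma\|x\|$ and $(V^0-V^*)(x)\le\epsilon_0\|x\|^2$ for some norm, some $\sigma<1$, and some $\epsilon_0$. Then the upper rate of $(g^i)$ is at most $\alpha^2\sigma^2$. The upper rate of every run of depth $n$ is at most*
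$$\sigma^{2n}\min\{1,\ \alpha^{2n-2}/(1-\sigma^2)\}.$$

*Proof.* Suppose $V^i-V^*\le\epsilon\|x\|^2$, and put $\delta=\alpha^{2n-2}\sigma^{2n}\epsilon$. By (1) and (4), $|h^{i+1}(x)-h^*(x)|\le\sqrt\delta\|x\|$. Each step of the new closed loop thus multiplies $\|x\|$ by at most $\sigma+K\sqrt\delta$, where $K$ depends only on the norm. For small $\delta$, (1) gives
$$(V^{i+1}-V^*)(x)\le\frac{\delta\,\|x\|^2}{1-(\sigma+K\sqrt\delta)^2}.\tag{5}$$
By Lemma 1, the least valid $\epsilon$ at iteration $i$ is at most $\sigma^{2ni}\epsilon_0$, so $\delta\to0$. Both bounds for a run follow.

The controller $g^i$ results from one look-ahead of depth $i+1$ on $V^0$. For large $i$, (5) therefore applies to it with $\delta=\alpha^{2i}\sigma^{2i+2}\epsilon_0$. ∎

## V. Propagation of a Discontinuity

From here on, $m=1$ and $0<\alpha\le1/20$. The lower bounds rest on a scalar recursion, which is analyzed first and then located inside MLPI.

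**Definition 2.** A *step of height $a>0$ at $z$* is a nonnegative function on $[z-4a,z+4a]$ that equals $a-\kappa|y-z|$ on one side of $z$ and $\ell+\kappa'|y-z|$ on the other, where
$$0\le\kappa\le\alpha,\qquad|\kappa'|\le\alpha,\qquad0\le\ell\le2\alpha a .$$
Its value at $z$ is either $a$ or $\ell$. The two versions are identified, and hypotheses on a step allow either one.

**Lemma 4.** *Let $L=\alpha^{-2}$, $0<p_1\le p_2\le2\alpha^6$, and $0<\lambda_i\le\alpha$ for $i\ge0$. On $E_0=[-1,1]$ define*
$$r_0(\xi)=\big(p_1(\xi+L)^2+p_2\xi_+^2\big)^{1/2}.$$
*There are nested compact intervals $E_i$ and functions $r_i\ge0$ on $E_i$ with the following properties.*

*(a) For $\xi\in E_{i+1}$, the function $r_i$ is continuous at $\xi$, and $r_i(\xi)<\operatorname{dist}(\xi,\partial E_i)$.*

*(b) If $y(\xi)$ minimizes $(y-\xi)^2+r_i(y)^2$ over $E_i$ for each $\xi\in E_{i+1}$, then $\lambda_i|y(\xi)-\xi|=r_{i+1}(\xi)$.*

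*(c) For $i\ge3$, the function $r_i$ is a step with domain $E_i$. The heights satisfy $(1-2\alpha)\lambda_ia_i\le a_{i+1}\le\lambda_ia_i$.*

*Proof.* Any minimizer satisfies $|y-\xi|\le r_i(\xi)$, so it is interior whenever (a) holds.

*First iteration.* One has $r_0\le2\alpha\le0.1$, so (a) holds with $E_1=[-\frac12,\frac12]$. The objective is strictly convex, and its minimizer solves
$$\xi-y=p_1(y+L)+p_2y_+ .$$
Hence $r_1=\lambda_0(\xi-y)$ is positive, at most $0.1\alpha$, and convex, with two affine pieces meeting at $z_1=p_1L\le2\alpha^4$. Their slopes are
$$\kappa_1=\frac{\lambda_0p_1}{1+p_1},\qquad\kappa_2=\frac{\lambda_0(p_1+p_2)}{1+p_1+p_2},$$
so $\kappa_1\le\frac23\kappa_2$ and $\kappa_2\le\alpha$. Put $R_1=r_1(z_1)$.

*Second iteration.* The objective is again strictly convex. Its minimizer is $z_1$ when $R_1\kappa_1\le\xi-z_1\le R_1\kappa_2$. To the right of $z_2=z_1+R_1\kappa_2$, it satisfies
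$$\xi-y=R_1\kappa_2+\frac{\kappa_2^2}{1+\kappa_2^2}(\xi-z_2).$$
Let $R=\lambda_1R_1\kappa_2$ and $E_2=[z_2-4R,z_2+4R]$. Then $E_2\subset[-\frac14,\frac14]$, which gives (a). Since $4R<R_1(\kappa_2-\kappa_1)$, on $E_2$ one has
$$r_2(\xi)=\min\{R+\kappa(\xi-z_2),\ R+\kappa'(\xi-z_2)\},\qquad\kappa=\lambda_1,\quad0<\kappa'\le\alpha^2\kappa .$$
Both affine functions are positive on $E_2$.

*Third iteration.* Let $\xi=z_2+t$ with $|t|\le R$. Then $r_2(\xi)\le2R<\operatorname{dist}(\xi,\partial E_2)$. The objective is the minimum of two convex quadratics. The one corresponding to $\kappa$ has minimum value $F_\kappa(t)^2$, attained at a point $y\in E_2$, where
$$F_\kappa(t)=\frac{R+\kappa t}{\sqrt{1+\kappa^2}},\qquad\xi-y=\frac{\kappa F_\kappa(t)}{\sqrt{1+\kappa^2}}.$$
The same formulas hold for $\kappa'$. The difference $F_\kappa-F_{\kappa'}$ is strictly increasing and negative at $0$. It is nonnegative at $\kappa R$ by the Cauchy–Schwarz inequality. Let $t_0\in(0,\kappa R]$ be its zero.

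The minimizer belongs to the $\kappa$ branch for $t<t_0$ and to the $\kappa'$ branch for $t>t_0$. Thus $r_3=\lambda_2(\xi-y)$ is affine on each side of $z_2+t_0$, with slopes in $[0,\alpha]$. Its left limit $a_3$ is at most $\alpha^2R$. Its right limit is at most $a_3\kappa'\sqrt{1+\kappa^2}/\kappa\le2\alpha a_3$. It is therefore a step, and its domain $E_3$ lies in $|t|\le R$.

*Later iterations.* Let $r_i$ be a step. After translation, reflection, and scaling, $a_i=1$ and
$$r_i(y)=1-\kappa y\quad(0<y\le4),\qquad r_i(y)=\ell+\kappa'|y|\quad(-4\le y<0).$$
Take $\xi\in[\frac12,\frac32]$, where the assertion of (a) holds. For $y<0$ the objective is at least
$$\xi^2+\ell^2+2|y|(\xi-\ell|\kappa'|)>\xi^2+\ell^2 .$$
Its infimum over $y\le0$ is hence $\xi^2+\ell^2$, and only $y=0$ can attain it. Over $y>0$ the minimum is $(1-\kappa\xi)^2/(1+\kappa^2)$, attained at $y-\xi=\kappa(1-\kappa\xi)/(1+\kappa^2)$.

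The function
$$\Delta(\xi)=\sqrt{\xi^2+\ell^2}-\frac{1-\kappa\xi}{\sqrt{1+\kappa^2}}$$
is strictly increasing. It satisfies $\Delta(1)\ge0$ and
$$\Delta(1-2\alpha)\le(1-2\alpha+4\alpha^2)-(1-\alpha-\alpha^2/2)<0 .$$
Let $t\in(1-2\alpha,1]$ be its zero. Then
$$r_{i+1}(\xi)=\lambda_i\xi\quad(\xi<t),\qquad r_{i+1}(\xi)=\lambda_i\frac{\kappa(1-\kappa\xi)}{1+\kappa^2}\quad(\xi>t),$$
and at $t$ only the two one-sided limits can occur. The right limit is at most $\lambda_i\alpha\le2\alpha\lambda_it$. So $r_{i+1}$ is a step of height $\lambda_it$, and its domain $E_{i+1}$ lies in $[0.7,1.2]$. ∎

In words, a jump in curvature becomes a convex kink, then a concave kink, and then a jump in value. Afterwards each policy pays to reach the cheap side of the jump, and its own cost jumps where it stops paying.

To connect this with MLPI, fix $n$ and positive numbers $\mu_j$ such that
$$\mu_1\le1,\qquad\mu_{j+1}/\mu_j\le\alpha^2,\qquad\mu_{j+1}/\mu_j\to\alpha^2.\tag{6}$$
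Apply Lemma 4 with
$$M_i=\sum_{j=ni+1}^{ni+n}\mu_j,\qquad\lambda_i^2=\frac{M_{i+1}\mu_{ni+n}}{M_i^2},\qquad p_2=M_0\alpha^6,\qquad p_1=\frac{p_2}{1+\alpha^2}.$$
This is permitted because $M_0\le2$ and $\lambda_i\le\alpha^n$.

**Definition 3.** A *tube* of length $N$ and weight $\omega>0$ is a family of states $X_j(\xi)$, with $0\le j\le N$ and $\xi\in E_{\lfloor j/n\rfloor}$. The $s$-component is a nonconstant affine function of $\xi$, the $c$-component depends only on $j$, and the following hold.

(T1) Each $X_{j-1}(y)$ is reached from $X_j(\xi)$ in one step, with excess $\omega(y-\xi)^2/\mu_j$.

(T2) At $X_0(\xi)$ one has $V^0-V^*=\omega r_0(\xi)^2/M_0$. At the optimal successor of $X_0(\xi)$ one has $V^0=V^*$.

**Lemma 5.** *On a tube, every run of depth $n$ satisfies*
$$(V^i-V^*)(X_{ni}(\xi))=\omega\,r_i(\xi)^2/M_i,\qquad\xi\in E_i,\quad ni\le N.\tag{7}$$
*Moreover, $\liminf_i(a_i^2/M_i)^{1/i}\ge(1-4\alpha)\alpha^{2n-2}$.*

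*Proof.* The case $i=0$ is (T2). Assume (7) for $i$, and consider a minimizer of (2) from $x_0=X_{ni+n}(\xi)$. By (T1), optimal trajectories keep $\xi$ constant. Following one gives (2) the value $V^*(x_0)+\omega r_i(\xi)^2/M_i$.

By the Cauchy–Schwarz inequality, a path in the tube that changes the parameter by $d$ within these $n$ steps has total excess at least $\omega d^2/M_i$. Equality requires the increments to be $\mu_jd/M_i$.

Suppose the minimizer leaves the tube. Since $D$ is convex in $u$, the first exiting step has at least the excess of a step to the corresponding endpoint of $E_i$. The total excess is then at least $\omega\operatorname{dist}(\xi,\partial E_i)^2/M_i$, which contradicts minimality by Lemma 4(a).

The minimizer therefore ends at $X_{ni}(y)$, where $y$ minimizes $(y-\xi)^2+r_i(y)^2$ over $E_i$. Its first increment is $\mu_{ni+n}(y-\xi)/M_i$. Its state $x_1$ has index $ni+n-1$, so $ni+n$ optimal steps take $x_1$ to the optimal successor of a state with index $0$. By (T2) and Lemma 1, $V^{i+1}(x_1)=V^*(x_1)$. Hence
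$$(V^{i+1}-V^*)(x_0)=D(x_0,u_0)=\frac{\omega\mu_{ni+n}(y-\xi)^2}{M_i^2}=\frac{\omega\lambda_i^2(y-\xi)^2}{M_{i+1}},$$
and Lemma 4(b) completes the induction.

By Lemma 4(c), the ratio of consecutive terms of $a_i^2/M_i$ is at least $(1-2\alpha)^2\mu_{ni+n}/M_i$. This tends to
$$\frac{(1-2\alpha)^2\alpha^{2n-2}}{\sum_{k<n}\alpha^{2k}}\ge(1-2\alpha)^2(1-\alpha^2)\alpha^{2n-2}\ge(1-4\alpha)\alpha^{2n-2}.\qquad∎$$

## VI. Comparison between the Controllers of the Two Schemes

Let $0<\alpha\le1/20$ and $\alpha<\rho<1$. With $s\in\mathbb R$ and $c\in\mathbb R^3$, consider
$$s_{k+1}=2\alpha s_k+u_k,\qquad c_{k+1}=\rho Sc_k,\qquad S=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix},\tag{8}$$
$$U=(1-2\alpha^2)s^2+|c|^2+u^2+2\alpha^2\big(s-c^{(1)}\big)_+^2,\qquad h^0(x)=-\alpha s.\tag{9}$$
The utility is strongly convex and continuously differentiable. Its last term is a soft version of the constraint $s\le c^{(1)}$, and $h^0$ is the LQR feedback obtained by ignoring that term.

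**Theorem 2.** *For the problem (8)–(9), the following hold.*

*(a) The VI controllers have upper rate at most $\alpha^2\rho^2$.*

*(b) Runs exist for every depth $n$. In every run, $V^i$ is discontinuous for all $i\ge3$, and the lower and upper rates lie between*
$$(1-4\alpha)\,\alpha^{2n-2}\rho^{2n}\qquad\text{and}\qquad\rho^{2n}\min\{1,\ \alpha^{2n-2}/(1-\rho^2)\}.$$
*In particular, the rates of PI lie in $[(1-4\alpha)\rho^2,\rho^2]$.*

*(c) Every run of PI satisfies*
$$\liminf_i\Big(\int_\Omega(V^i-V^*)\,dx\Big)^{1/i}\ge(1-6\alpha)\alpha\rho^2\ge14\,\alpha^2\rho^2,$$
*where the lower integral is meant if $V^i$ is not measurable.*

*Proof.* Throughout, $C,C_0,C_1$ denote positive constants depending only on $\alpha,\rho,n$.

*Reduction.* Put $v=u+\alpha s$. The next plant state is $s'=\alpha s+v$, and
$$U=s^2-s'^2+2\tilde U,\qquad\tilde U=v^2+\tfrac12|c|^2+\alpha^2\big(s-c^{(1)}\big)_+^2 .$$
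If either total cost is finite, then $s_k\to0$. So $V_h=s^2+2\tilde V_h$ for every policy, and the two problems have the same minimizers at every iteration. It suffices to treat the reduced problem, which satisfies Assumption 1 and has initial policy $v=0$. Tildes are omitted below.

*Upper bounds.* The function $V^0$ is continuous and at most $C|x|^2$, so Lemma 2 applies. Also $|h^*(0,c)|^2\le V^0(0,c)\le C|c|^2$. By the nonexpansiveness noted in Lemma 3, the optimal successor satisfies $|s'|\le\alpha|s|+C|c|$.

Given $\rho<\sigma'<\sigma<1$, choose a norm $\|\cdot\|'$ in which $\rho S$ has norm at most $\sigma'$. For large $K$, Theorem 1 applies with $\|x\|=|s|+K\|c\|'$. Letting $\sigma\downarrow\rho$ proves (a) and the upper bound in (b).

*Construction of the tubes.* Put
$$p=\frac{\alpha^4}{1+\alpha^2},\qquad\beta_j=1+p\sum_{k=0}^{j-1}\alpha^{2k},\qquad\mu_j=\frac{\alpha^{2j-2}}{\beta_j\beta_{j-1}}.$$
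These $\mu_j$ satisfy (6). By Lemma 4(c), $E_{\lfloor j/n\rfloor}$ has length at most $C\alpha^j$. Let $z_*$ be the common point of the $E_i$. Fix $N=ni$ with $i\ge3$, a scale $\eta>0$, and $\theta$ with
$$|\theta-\beta_\infty(z_*+L)|\le(\alpha/\rho)^N.\tag{10}$$
The state $X_j(\xi)$ is placed at time $k=N-j$. Its $c$-component is $c_k$, chosen below, and its $s$-component is
$$s=\eta\alpha^{-j}\big[\beta_j(\xi+L)-\theta\big].\tag{11}$$
Two continuations from $X_0(\xi)$ to times $k>N$ will be needed:
$$s_k=\eta\alpha^{k-N}\big[\xi+L-\theta\big]\qquad\text{and}\qquad s_k=\eta\alpha^{k-N}\Big[\frac{\xi+L}{1+\alpha^2}-\theta\Big].\tag{12}$$
Since $|\xi-z_*|\le C\alpha^j$ and $\beta_\infty-\beta_j\le C\alpha^{2j}$, the bracket in (11) is at most $C(\alpha/\rho)^j$ in modulus. Thus all states in (11) and (12) satisfy $|s|\le C_0\eta\rho^{k-N}$.

Choose $c_0$ so that $b_k=c_k^{(1)}$ equals
$$b_k=\eta\rho^{k-N}\big[\Lambda(k-N-1)(k-N-2)+\pi(k-N)\big],$$
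where the affine function $\pi$ is determined by
$$b_{N+1}=-\eta\alpha\theta,\qquad b_{N+2}=\eta\alpha^2(L-\theta).$$
There is exactly one such $c_0$, because $b_k=\rho^k\big(c_0^{(1)}+kc_0^{(2)}+\binom k2c_0^{(3)}\big)$.

The coefficients of $\pi$ are bounded independently of $N$. Hence there is $\Lambda_0>0$, independent of $N$, such that every $\Lambda\in[\Lambda_0,2\Lambda_0]$ gives $b_k>C_0\eta\rho^{k-N}$ for all $k\notin\{N+1,N+2\}$. At all these times the penalty vanishes on (11) and (12).

Finally, $|X_N(\xi)|\le C_1\eta\rho^{-N}N^2$. So $X_N(\xi)\in\Omega$ whenever
$$\eta\in[\eta_N,2\eta_N],\qquad\eta_N=\rho^N/(2C_1N^2).$$

*Verification of (T1) and (T2).* The term $\frac12\sum|c_k|^2$ is the same for all policies and is omitted. Relax the problem by dropping every penalty except the one at time $N+1$. By least squares, the relaxed optimal cost at time $N-j$ is $p(\alpha^js+\eta\theta)_+^2/\beta_j$. At $X_j(\xi)$ this equals $\eta^2p\beta_j(\xi+L)^2$.

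The control leading from $X_j(\xi)$ to $X_{j-1}(y)$ is $v=\eta\alpha^{1-j}[\beta_{j-1}(y+L)-\beta_j(\xi+L)]$. Using $\beta_j-\beta_{j-1}=p\alpha^{2j-2}$, one finds
$$v^2+\eta^2p\beta_{j-1}(y+L)^2-\eta^2p\beta_j(\xi+L)^2=\eta^2(y-\xi)^2/\mu_j.\tag{13}$$
The relaxed optimal trajectory thus keeps $\xi$ constant until time $N$. Minimizing over the last relevant control shows that it then follows the second continuation in (12).

Since $\xi+L\le1+L=(1+\alpha^2)L$, this trajectory has $s_{N+2}\le b_{N+2}$. It therefore incurs none of the dropped penalties and is optimal for the full problem. Now (13) gives (T1) with $\omega=\eta^2$.

This trajectory uses $v=0$ from time $N+1$ on, so $V^0=V^*$ at the optimal successor of $X_0(\xi)$. From $X_0(\xi)$, the initial policy follows the first continuation in (12), at cost $\eta^2[\alpha^4(\xi+L)^2+\alpha^6\xi_+^2]$. Subtracting $\eta^2p(\xi+L)^2$ leaves $\eta^2r_0(\xi)^2/M_0$, which proves (T2).

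*Lower bound in (b).* By (7), $V^i-V^*$ has a jump along $X_N$. Since $V^*$ is continuous in $s$, the function $V^i$ is discontinuous. Also,
$$\mathcal E(h^i)\ge\eta_N^2a_i^2/M_i .$$
As $\eta_N^{2/i}\to\rho^{2n}$, Lemma 5 gives the claimed lower rate.

*Proof of (c).* Here $N=i$ and $\lambda_j^2=\mu_{j+2}/\mu_{j+1}$, so $a_N\ge C^{-1}(1-2\alpha)^N\alpha^N$. Let $\eta,\theta,\Lambda$ vary over the intervals specified above. The vector $c_N=(\rho S)^Nc_0$ is an invertible linear function of $(\eta,\eta\theta,\eta\Lambda)$, and this function does not depend on $N$. The resulting set of $c_0$ therefore has volume at least $C^{-1}\rho^{-3N}\eta_N^3(\alpha/\rho)^N$.

For each such $c_0$, the high side of the step is an $s$-interval of length at least $C^{-1}\eta_N(1-2\alpha)^N$. On it $r_N\ge a_N/2$. Since $M_N\le\alpha^{2N}$, (7) gives $V^N-V^*\ge C^{-1}\eta_N^2(1-2\alpha)^{2N}$ there. Multiplying the three estimates yields
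$$\int_\Omega(V^N-V^*)\,dx\ge C^{-1}N^{-12}\big[(1-2\alpha)^3\alpha\rho^2\big]^N,$$
which proves (c). ∎

For example, take $\alpha=10^{-3}$ and $\rho=0.999$. The rate of PI is at least $0.994$, while that of the VI controllers is at most $10^{-6}$. As the tolerance tends to zero, PI needs more than 2000 times as many iterations. One additional look-ahead step lowers its rate below $5\times10^{-4}$.

The example also bears on the remark in [1] that $V^i\le W^i$ is probably conservative. By Lemma 1 and Theorem 2(b), the errors $\sup_\Omega(V^i-V^*)$ of PI and $\sup_\Omega(W^i-V^*)$ both have rates in $[(1-4\alpha)\rho^2,\rho^2]$. That comparison is thus nearly sharp in rate, even for convex problems.

The uncontrolled state $c$ makes the factor in Theorem 2 large, but a reversal occurs without it.

**Theorem 3.** *Consider $s_{k+1}=2\alpha s_k+u_k$ with $U=(1-2\alpha^2)s^2+u^2$ and $0<\alpha\le1/20$. For every admissible $h^0$ with $V^0$ continuous and bounded by a multiple of $s^2$, the VI controllers have upper rate at most $\alpha^4$, and every run of depth $n$ has upper rate at most $\alpha^{4n-2}/(1-\alpha^2)$. For each $n$, there is a Lipschitz $h^0$ of this kind for which every run has lower rate at least $(1-4\alpha)\alpha^{4n-2}$.*

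*Proof.* The same reduction gives $s'=\alpha s+v$ with utility $v^2$, so $V^*=0$ and $h^*=0$. The upper bounds follow from Theorem 1 with $\sigma=\alpha$.

For the lower bound, take $\mu_j=\alpha^{2j-2}$ and $\delta_i=1/(25i^2)$ for $i\ge1$. Choose disjoint intervals $I_i=[\zeta_i-3\delta_i,\zeta_i+3\delta_i]\subset[\frac12,1]$. The sets $\alpha^kI_i$ are then pairwise disjoint. Let $\chi=r_0/\sqrt{M_0}$ on $[-1,1]$, continued linearly to zero at $\pm2$, so that $0\le\chi\le2\alpha$. Define the initial policy by
$$v\big(\alpha^{ni}(\zeta_i+\delta_i\xi)\big)=\alpha^{ni}\delta_i\chi(\xi),\qquad|\xi|\le2,\quad i\ge1,$$
and by $v=0$ elsewhere. It is Lipschitz and satisfies $|v|\le\alpha|s|$. Hence it is admissible, with a continuous cost bounded by a multiple of $s^2$.

For $N=ni$, put $X_j(\xi)=\alpha^{N-j}(\zeta_i+\delta_i\xi)$. Then (T1) holds with $\omega=\alpha^{2N}\delta_i^2$. The successors of $X_0(\xi)$ under the initial and optimal policies both lie in $\alpha^{N+1}I_i$. From there the initial policy applies $v=0$ forever, which gives (T2). Since $X_N(\xi)\in\Omega$, Lemma 5 yields $\mathcal E(h^i)\ge\alpha^{2ni}\delta_i^2a_i^2/M_i$ for $i\ge3$, and the claim follows. ∎

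The worst-case rate of depth $n$ for this regulator is therefore $(1+O(\alpha))\alpha^{4n-2}$. In the limit of small $\alpha$, one iteration with $n$-step look-ahead is worth $2n-1$ iterations of PI in the worst case, rather than the $n$ suggested by Lemma 1.

The lower bounds above concern asymptotic rates of the exact iterations. Their multiplicative constants are small, and the states attaining them vary with $i$.

## VII. Conclusions

The ordering of the value functions of policy iteration and value iteration does not extend to their controllers. On a strongly convex problem with linear dynamics and a linear initial policy, policy iteration creates a persistent discontinuity and converges only linearly. It can then require an arbitrarily large multiple of the iterations needed by value iteration. Multi-step look-ahead does not remove the discontinuity, but a single additional step can improve the rate by an arbitrarily large factor.
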